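# Integer Programming in Fixed Dimension with a Constant Number of Basis Reductions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider integer programs in fixed dimension whose objective and $m$ constraints each have binary encoding length at most $s$. We show that they reduce deterministically to a constant number of lattice basis reductions and $O(m+\log s)$ arithmetic operations. They can therefore be solved with $O(m+s/\log s)$ arithmetic operations, rounding included, on numbers of size $O(s)$. They can also be solved with $O((m+\log s)\,M(s))$ bit operations, where $M$ is the cost of integer multiplication. This improves Eisenbrand's bounds, $O(s)$ arithmetic operations for fixed $m$ and expected $O(m+s\log m)$ in general, as well as the bounds known in the plane.

We also show that an integer program in fixed dimension with total encoding length $L$ can be solved with $O(M(L)\log L)$ bit operations, whatever the number and the lengths of its constraints. This is the bound of the Knuth–Schönhage algorithm for the greatest common divisor.

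## 1 Introduction

For $A\in\mathbb Z^{m\times n}$, $b\in\mathbb Z^m$ and $d\in\mathbb Z^n$, we study the *integer program*

$$\max\{d^Tx \mid Ax\leqslant b,\ x\in\mathbb Z^n\}. \tag{1}$$

To solve it means to return an optimal solution, or to report that it is infeasible or unbounded. Lenstra [15] proved that this takes polynomial time when the dimension $n$ is fixed. The dependence on $n$ has since been reduced several times [12, 18], recently to $2^{O(n)}$ by Luo [16]. Our subject is the dependence on the other parameters. Throughout, $n$ is fixed and all hidden constants may depend on it.

Let the objective and each constraint have encoding length at most $s$. Eisenbrand [5] showed that $O(s)$ arithmetic operations suffice if $m$ is fixed. Combined with Clarkson's sampling algorithm [4], this gives an expected number of $O(m+s\log m)$ operations for arbitrary $m$. In the plane, Eisenbrand and Laue [6] obtained $O(m+s)$.

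These operations act on numbers with $O(s)$ bits, so the resulting bit complexity is at least quadratic in $s$. A greatest common divisor, which is the optimum of a two-variable integer program, needs only $O(M(s)\log s)$ bit operations [19]. For $n=2$, Eisenbrand and Rote [7] solve (1) with $O((m+\log m\log s)\,M(s))$ bit operations. In higher dimensions, lattice bases can be reduced in quasi-linear time [8, 17]. One can insert such an algorithm into the method of [5] and bisect over the exponent of its scaling parameter. This takes $O(\log s)$ reductions for each of Clarkson's $O(\log m)$ subproblems. We prove the following.

**Theorem 1.** *Consider an integer program (1) in fixed dimension with $m$ constraints. Suppose that the objective and each constraint have encoding length at most $s$, and let $L$ be the total encoding length. The program can be solved deterministically within each of the following bounds:*

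*(a) $O(m+s/\log s)$ arithmetic operations on rational numbers of size $O(s)$;*

*(b) $O((m+\log s)\,M(s))$ bit operations;*

*(c) $O(M(L)\log L)$ bit operations.*

Part (a) is sublinear in $s$. It uses the same operations as [5], and needs neither bitwise instructions nor indirect addressing. Parts (a) and (b) improve the bounds above already for $n=2$. Part (c) does not follow from (b), since a program with one long constraint and many short ones can have $ms$ of order $L^2$, up to logarithmic factors. With $M(L)=O(L\log L)$ [11], part (c) reads $O(L\log^2L)$.

All three bounds rest on a reduction that is independent of how lattice bases are reduced.

**Theorem 2.** *In the setting of Theorem 1, the program can be solved deterministically with $O(m+\log s)$ arithmetic operations on numbers of size $O(s)$ and a constant number of reductions of lattice bases of dimension at most $n$ and size $O(s)$.*

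*Conversely, a basis of dimension $n$ and size $s$ can be reduced with a constant number of arithmetic operations and a constant number of integer programs of size $O(s)$ with $n$ variables and $2n+1$ constraints.*

Thus any further speed-up of basis reduction in fixed dimension carries over to integer programming, up to $O(m+\log s)$ operations. The hidden constants are large, and we make no attempt to control their dependence on $n$.

**Outline of our method.** For a convex body $K\subseteq\mathbb R^n$ and a vector $c$, put $w_c(K)=\max\{c^T(x-x')\mid x,x'\in K\}$. The *lattice width* of $K$ is the minimum of $w_c(K)$ over $c\in\mathbb Z^n\setminus\{0\}$. We use Khinchin's theorem, see [13].

**Theorem 3 (Flatness theorem).** *For every $n$ there is a positive integer $f_n$ such that each full-dimensional convex body in $\mathbb R^n$ of lattice width greater than $f_n$ contains an integer point.*

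We follow [7, 5] in truncating the feasible region with the objective function. The aim is a truncation that contains the optimum and has bounded width along an integer direction, so that one can branch as Lenstra does.

The new ingredient is the way in which this truncation is found. We steer the search by *volume*, which can be estimated without any lattice computation. When the volume of the truncation is a large constant, one basis reduction confines all directions of width at most $f_n$ to a sublattice of smaller rank. They stay in this sublattice when the truncation grows. We continue with the volume of the projection given by the sublattice, and finish after at most $n$ rounds. The constraints are consulted only through a constant number of convex programs in fixed dimension, to which the derandomized versions [3, 2] of Clarkson's algorithm apply.

For (a) and (b) we add a divide-and-conquer reduction algorithm in the style of [19, 17]. For (c) we keep long numbers away from short constraints, using the rounding method of Frank and Tardos [9].

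### 1.1 Notation

The *size* of a number is its binary encoding length, and the size of a vector, matrix or inequality is the sum of the sizes of its entries. The *arithmetic operations* are addition, subtraction, multiplication, division, comparison and rounding down. Fractions are never cancelled. A constant number of operations increases sizes by at most a constant factor.

Bit operations are counted on a multitape Turing machine. The function $M(s)$ bounds the cost of multiplying $s$-bit integers. We assume as usual that $M(s)/s$ is nondecreasing and that $M(2s)=O(M(s))$. Every arithmetic operation on numbers of size $O(s)$ then costs $O(M(s))$ bit operations [10].

We write $y(i)$ for the $i$-th component of $y$, and $\|y\|$ for its Euclidean norm. For symmetric matrices, $Q\preceq Q'$ means that $Q'-Q$ is positive semidefinite. We abbreviate $U^TQU$ by $Q[U]$, also when $U$ is a vector. The diagonal part of $Q$ is $\operatorname{diag}(Q)$.

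For a positive definite matrix $Q$ of order $k$, let

$$\delta(Q)=Q_{11}\cdots Q_{kk}/\det Q .$$

We call $Q$ *reduced* if $\delta(Q)\leqslant4^{k^2}$. A unimodular matrix $U$ *reduces* $Q$ if $Q[U]$ is reduced. A basis $B=(b_1,\dots,b_k)$ of $\mathbb R^k$ is reduced if $B^TB$ is, that is, if $\|b_1\|\cdots\|b_k\|\leqslant2^{k^2}|\det B|$. LLL-reduced bases have this property [14].

## 2 Proof of Theorems 1 and 2

The basis reductions in Theorem 2 are instances of the following problem.

**Problem 1 (BR).** Given a nonsingular rational matrix $B$ of fixed order, find a unimodular matrix $U$ such that $BU$ is reduced.

Scaling does not affect the answer, so $B$ may be taken integral. We need three facts about reduced matrices.

**Lemma 1.** *Let $Q$ be a rational positive definite matrix of fixed order $k$, and let $\Delta=\operatorname{diag}(Q)$.*

*(a) One has $\Delta\preceq3\,\delta(Q)\,Q$.*

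*(b) If $\delta(Q)=O(1)$, a matrix that reduces $Q$ can be found with $O(1)$ arithmetic operations.*

*(c) If $Q$ is integral, every matrix that reduces $Q$ has size $O(\operatorname{size}(Q))$.*

*Proof.* (a) The matrix $\Delta^{-1/2}Q\Delta^{-1/2}$ has trace $k$ and determinant $1/\delta(Q)$. For $k\geqslant2$, the product of its $k-1$ largest eigenvalues is at most $(k/(k-1))^{k-1}<3$. So its smallest eigenvalue is at least $1/(3\delta(Q))$. The case $k=1$ is trivial.

(b) Order the coordinates so that the diagonal entries satisfy $\Delta_1\leqslant\dots\leqslant\Delta_k$. Let $Y$ be an integral $k\times i$ matrix of rank $i$. The Cauchy–Binet formula gives $\det\Delta[Y]\geqslant\Delta_1\cdots\Delta_i$, so (a) yields $\det Q[Y]\geqslant(3\delta(Q))^{-i}\Delta_1\cdots\Delta_i$. The $i$-th leading principal minor of $Q$ is at most $\Delta_1\cdots\Delta_i$. Hence unimodular transformations can decrease the product of the leading principal minors only by a constant factor.

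Now run the LLL algorithm [14] on the Gram matrix $Q$. Each swap multiplies this product by at most $3/4$, so there are $O(1)$ swaps. Between two swaps it performs $O(1)$ operations.

(c) Let $U$ reduce $Q$. The diagonal entries of $Q[U]$ are positive integers with product at most $4^{k^2}\det Q$. The smallest eigenvalue of $Q$ is at least $\det Q/(\operatorname{tr}Q)^{k-1}$. So each column $u$ of $U$ satisfies $\|u\|^2\leqslant4^{k^2}(\operatorname{tr}Q)^{k-1}$. □

The proof of the theorems has five steps.

- **(Step 1)** We select a constant number of constraints that determine the optimum of a convex program.
- **(Step 2)** We reduce integer programming to the search for a flat truncation.
- **(Step 3)** We find a flat truncation with at most $n$ calls to BR. Together with the converse reduction, this proves Theorem 2.
- **(Step 4)** We solve BR, and obtain Theorem 1(a) and (b).
- **(Step 5)** We adapt Step 1 to constraints of unequal length, and obtain Theorem 1(c).

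### 2.1 Selecting the Relevant Constraints

Let $N$ be fixed. Let $X\subseteq\mathbb R^N$ be a compact convex set, given by a fixed number of polynomial inequalities of fixed degree with integer coefficients. For a list $G$ of linear inequalities with integer coefficients, let $p(G)$ be the lexicographically smallest point of $X$ that satisfies $G$. If there is none, put $p(G)=\infty$, which we regard as larger than every point.

**Problem 2 (CP).** Given $X$ and a list $H$ of $m$ linear inequalities, find $G\subseteq H$ with $|G|\leqslant N+1$ and $p(G)=p(H)$.

Such a $G$ exists. Indeed, the convex sets $\{x\in X\mid x<_{\rm lex}p(H),\ x\text{ satisfies }h\}$, for $h\in H$, have no common point, and Helly's theorem applies.

The point $p(G)$ may be irrational, but we shall not compute it in that case. We only ask first-order questions about $X$ and a bounded number of inequalities, for example whether $p(G)$ violates $h$. We call such a question a *test*. By quantifier elimination [22], a test is decided by the signs of fixed integer polynomials in the coefficients involved. It therefore costs $O(1)$ arithmetic operations.

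The next lemma is essentially known [3]. We use Chan's version [2] of Clarkson's algorithm, and give the proof because Step 5 depends on its details.

**Lemma 2.** *If $X$ and each member of $H$ have size $O(s)$, then CP can be solved deterministically with $O(m+1)$ arithmetic operations on numbers of size $O(s)$.*

*Proof.* Fix a power of two $\nu\geqslant N+2$ and put $\varepsilon=1/(4\nu^2)$. Let $F$ be a list of at most $g$ inequalities. A *net* for $F$ is a sublist such that every point of $\mathbb R^N$ satisfying the sublist violates at most $\varepsilon g$ members of $F$.

Only $O(g^N)$ subsets of $F$ occur as the set of inequalities violated by a point. A net must meet those with more than $\varepsilon g$ members. The greedy algorithm achieves this with $O(\log g)$ inequalities, since it can always meet an $\varepsilon$-fraction of the remaining subsets. Fix a constant $g\geqslant2\nu$ so large that this net has at most $\varepsilon g$ members. It is found with $O(1)$ tests.

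If $m\leqslant g$, solve CP by trying all $G$. Otherwise cut $H$ into groups of $g$ consecutive members, the last one possibly smaller. Let $H'$ be the union of nets for the groups, and repeat the following round.

1. Solve CP for $H'$ recursively, with result $G$.
2. If $p(G)=\infty$, or if $p(G)$ satisfies all of $H$, return $G$.
3. Add to $H'$ all members of $H$ that $p(G)$ violates.

The list $H'$ is kept in the order of $H$. Any returned $G$ is clearly correct.

Let $G^*$ be a solution for $H$. In a round that does not return, $p(H')$ violates a member of $G^*$. Otherwise we would have $p(H)=p(G^*)\leqslant p(H')\leqslant p(H)$, and $p(H')$ would satisfy $H$. So at most $N+1$ rounds fail to return, and there are at most $\nu$ recursive calls.

Each round adds at most $\varepsilon g$ members of each group. Consequently,

$$H'\text{ contains at most }g/(4\nu)\text{ members of each group,} \tag{2}$$

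and $|H'|\leqslant\lceil m/g\rceil\,g/(4\nu)\leqslant m/(2\nu)$. Outside the recursive calls there are $O(m)$ tests, so the total is $O(m)$. Every test is applied to input coefficients, and the lists are only scanned sequentially. □

Lemma 2 also solves linear programs in fixed dimension over a given box. We add a first coordinate that equals the function to be minimized. Then $p(G)$, if finite, is a vertex of a polytope with $O(1)$ constraints. It has size $O(s)$ and is found with $O(1)$ operations.

### 2.2 Reduction to the Flat Truncation Problem

Let $\Gamma\geqslant1$ be an integer of size $O(s)$ that bounds the absolute values of the entries of $A$ and $b$. Put $R=(n+1)\,(n+1)!\,\Gamma^{n+1}$. By [20, Theorem 17.1], the box $[-R,R]^n$ contains a feasible solution of (1) if there is one, and an optimal solution if there is one.

A feasible program is unbounded exactly if some $y\in[-1,1]^n$ has $Ay\leqslant0$ and $d^Ty>0$. One linear program decides this. We may therefore add the box to the system $Ax\leqslant b$. If $d=0$, we then replace $d$ by a unit vector.

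If $Ax\leqslant b$ has no real solution, we are done. Otherwise

$$P=\{x\in\mathbb R^n\mid Ax\leqslant b+\tfrac12\mathbf 1\}\subseteq[-R-1,R+1]^n$$

is a full-dimensional polytope with the same integer points. Compute a point $x_0$ that maximizes $d^Tx$ over $P$. For $t>0$, define the *truncation*

$$P_t=\{x\in P\mid d^Tx\geqslant d^Tx_0-t\}.$$

It is full-dimensional and contains $x_0$.

Let $T=2^{2^J}$, with $J\geqslant0$ minimal such that $T\geqslant2\|d\|_1(R+1)$. Then $P_T=P$. Repeated squaring yields all the numbers $2^{2^j}$, $j\leqslant J$, with $O(\log s)$ operations, and they have size $O(s)$.

We use the constants

$$\beta=2^{n^2},\qquad\eta=2^{n+1}\beta,\qquad\theta=\eta f_n,\qquad\gamma=4^n\eta\,\theta .$$

**Problem 3 (FLAT).** Find $t\in[1,T]$ and a unimodular matrix $C$ with first column $c_1$ such that $w_{c_1}(P_t)\leqslant\gamma$, and such that $P_t=P$ or $P_t$ contains an integer point.

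Suppose that $t$ and $C$ solve FLAT. Then every optimal solution $x^*$ lies in $P_t$. This is clear if $P_t=P$. Otherwise it holds because $x^*$ is at least as good as the integer point in $P_t$. Hence $c_1^Tx^*$ is an integer at distance at most $\gamma$ from $c_1^Tx_0$.

Substitute $y=C^Tx$ and fix $y(1)$ to each of these at most $2\gamma+1$ values. This gives integer programs in $n-1$ variables. The best of their solutions is optimal, and if all are infeasible, so is (1). In dimension zero we check a single point.

**Analysis.** The recursion tree has a constant number of nodes. Each node adds $2n$ constraints and, if $C$ has size $O(s)$, multiplies sizes by a constant. We obtain the following.

**Lemma 3.** *The program (1) reduces to a constant number of instances of FLAT, each with $O(m+1)$ constraints of size $O(s)$. The reduction takes $O(m+\log s)$ arithmetic operations on numbers of size $O(s)$, provided that the returned matrices have size $O(s)$.*

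### 2.3 Solving the Flat Truncation Problem

Let $C_k=(c_1,\dots,c_k)$ consist of linearly independent integer vectors. The set

$$S_t=\{C_k^T(x-x')\mid x,x'\in P_t\}\subseteq\mathbb R^k$$

is a full-dimensional polytope, symmetric about the origin. For $u\in\mathbb R^k$ we have $w_{C_ku}(P_t)=\max\{u^Ty\mid y\in S_t\}$. Define

$$\omega_i(t)=\max\{y(i)\mid y\in S_t,\ y(1)=\dots=y(i-1)=0\},\qquad v(t)=\omega_1(t)\cdots\omega_k(t).$$

The number $v(t)$ is our substitute for the volume of $S_t$. A greedy construction of this kind is used by Betke and Henk [1] to approximate volumes.

Let $y_i$ attain $\omega_i(t)$, and let $B$ be the matrix with rows $y_1^T,\dots,y_k^T$. It is computed by $k$ linear programs in the variables $(x,x')$.

**Lemma 4.** *The function $v$ is nondecreasing and satisfies $v(2t)\leqslant2^kv(t)$. Moreover, $\det B=v(t)>0$, and for all $u\in\mathbb R^k$,*

$$2^{-n}\|Bu\|\leqslant w_{C_ku}(P_t)\leqslant2^n\|Bu\|. \tag{3}$$

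*Proof.* The midpoint of $x_0$ and any point of $P_{2t}$ lies in $P_t$. So $S_{2t}\subseteq2S_t$, which gives the doubling bound. Monotonicity is clear. The matrix $B$ is triangular with diagonal entries $\omega_i(t)>0$.

Since $\pm y_i\in S_t$, the width in (3) is at least $\|Bu\|_\infty\geqslant2^{-n}\|Bu\|$.

For the upper bound, write $y\in S_t$ as $\sum_i\lambda_iy_i$, and put $\sigma_i=|\lambda_1|+\dots+|\lambda_i|$ and $\sigma_0=0$. The vector $y-\sum_{j<i}\lambda_jy_j$ lies in $(1+\sigma_{i-1})S_t$. Its first $i-1$ components vanish, and its $i$-th component is $\lambda_i\omega_i(t)$. Thus $|\lambda_i|\leqslant1+\sigma_{i-1}$. By induction $\sigma_k\leqslant2^k-1$, and so $u^Ty\leqslant2^k\|Bu\|_\infty$. □

Next we show how to give $v(t)$ a prescribed order of magnitude.

**Lemma 5.** *Let $t_0\leqslant T$ be a power of two, and let $C_k$ and the positive integer $V$ have size $O(s)$. One instance of CP and $O(\log s)$ further operations on numbers of size $O(s)$ suffice to find the least power of two $t\in[t_0,T]$ with $v(t)\geqslant V$, or to determine that there is none.*

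*Proof.* Take $t$ as the first variable, followed by points $x_i,x_i'\in[-R-1,R+1]^n$ for $i=1,\dots,k$. Let $X$ be defined by these boxes, by $t_0\leqslant t\leqslant T$, and by

$$d^Tx_i\geqslant d^Tx_0-t,\qquad d^Tx_i'\geqslant d^Tx_0-t,\qquad c_j^T(x_i-x_i')=0\quad(j<i),$$

$$c_i^T(x_i-x_i')\geqslant0,\qquad\prod_{i=1}^kc_i^T(x_i-x_i')\geqslant V .$$

This set is compact. It is convex because the geometric mean is concave on the nonnegative orthant. Let $H$ consist of the inequalities of $P$, imposed on each of the $2k$ points.

A value $t\in[t_0,T]$ extends to a point of $X$ satisfying $H$ if and only if $v(t)\geqslant V$. Solve CP, with result $G$. If $p(G)=\infty$, there is no such value. Otherwise the first coordinate $t^*$ of $p(G)$ is the least one, and comparing $t^*$ with a rational number is a test.

If $t^*=t_0$, return $t_0$. If not, start with $\tau=t_0$. For $j=J,\dots,0$, replace $\tau$ by $2^{2^j}\tau$ whenever this product is less than $t^*$. At the end $\tau$ is the largest power of two below $t^*$, and we return $2\tau$. □

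**Algorithm 1: Flat truncation**

1. Set $t\leftarrow1$ and $C=(c_1,\dots,c_n)\leftarrow I$.
2. For $k=n,n-1,\dots,1$, perform steps 3 to 6.
3. Define $v$ from $C_k=(c_1,\dots,c_k)$. Replace $t$ by the least power of two $t'\in[t,T]$ with $v(t')\geqslant(2\theta)^k$, or by $T$ if there is none.
4. Compute the matrix $B$ of Lemma 4 for $C_k$ and $t$.
5. Solve BR for $B$, with result $U$. Set $B\leftarrow BU$ and $C_k\leftarrow C_kU$. Permute the columns of both in the same way, so that $\|b_1\|\leqslant\dots\leqslant\|b_k\|$.
6. If $t=T$ or $\|b_1\|>\theta$, return $t$ and $C$.

**Lemma 6.** *Algorithm 1 solves FLAT.*

*Proof.* The matrix $C$ stays unimodular. Let $\Lambda_k$ be the lattice generated by $c_1,\dots,c_k$. We show that the following hold at the start of round $k$.

- (i) Every $c\in\mathbb Z^n$ with $w_c(P_t)\leqslant f_n$ lies in $\Lambda_k$.
- (ii) Some nonzero $c\in\Lambda_k$ has $w_c(P_t)\leqslant2^n\theta$.

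For $k=n$, statement (i) is trivial, and (ii) holds since $w_d(P_1)\leqslant1$.

Consider round $k$. Step 3 can only enlarge $P_t$, so it preserves (i). Step 5 preserves $\Lambda_k$ and (3). It also preserves $|\det B|=v(t)$, where $v$ is the function of step 3. Afterwards $\delta(B^TB)\leqslant\beta^2$, so Lemma 1(a) gives $\|Bu\|\geqslant|u(i)|\,\|b_i\|/(2\beta)$ for all $i$. Together with (3), this yields

$$w_{C_ku}(P_t)\geqslant\|b_i\|/\eta\qquad\text{if }u\in\mathbb Z^k\text{ and }u(i)\neq0. \tag{4}$$

We first show that $c_1$ is a flat direction. If step 3 left $t$ unchanged, then (ii) and (4) give $\|b_1\|\leqslant2^n\eta\theta$. If step 3 increased $t$, then $v(t/2)<(2\theta)^k$, and so $v(t)<(4\theta)^k$ by Lemma 4. In that case $\|b_1\|^k\leqslant\beta\,v(t)$ gives $\|b_1\|\leqslant4\beta\theta\leqslant2^n\eta\theta$. In both cases (3) yields $w_{c_1}(P_t)\leqslant\gamma$.

Suppose that the algorithm returns. If $t=T$, then $P_t=P$. If $\|b_1\|>\theta$, then by (4) every nonzero vector of $\Lambda_k$ has width greater than $f_n$. By (i) this holds for every nonzero integer vector, and Theorem 3 gives an integer point in $P_t$. The output is therefore correct.

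Suppose that the algorithm does not return. Then $t<T$, so $v(t)\geqslant(2\theta)^k$. Hadamard's inequality gives $\|b_k\|\geqslant2\theta$. Since $\|b_1\|\leqslant\theta$, we have $k\geqslant2$, and another round follows. By (4), a vector $C_ku\in\Lambda_k$ of width at most $f_n$ has $u(k)=0$. This is (i) for $k-1$. By (3), the vector $c_1$ has width at most $2^n\theta$. This is (ii) for $k-1$. □

**Analysis.** There are at most $n$ rounds. Each uses at most $n+1$ instances of CP, one instance of BR and $O(\log s)$ further operations. We always have $t\leqslant T$. By Lemma 1(c), a round multiplies the size of $C$ by at most a constant, up to an additive $O(s)$. So all numbers have size $O(s)$. With Lemmas 2 and 3, this proves the first half of Theorem 2.

For the converse, let $B\in\mathbb Z^{n\times n}$ be nonsingular. We successively find $x_1,\dots,x_n\in\mathbb Z^n$, where $x_i$ minimizes $\|Bx\|_\infty$ outside the span of $x_1,\dots,x_{i-1}$. To find $x_i$, compute at most $n$ integer vectors that span the orthogonal complement of this span. For each such vector $a$ and each row $r^T$ of $B$ or $-B$, solve

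$$\min\{r^Tx\mid a^Tx\geqslant1,\ \ -r^Tx\leqslant(Bx)(j)\leqslant r^Tx\ \ (1\leqslant j\leqslant n),\ \ x\in\mathbb Z^n\}.$$

By the symmetry $x\mapsto-x$, the best solution found can serve as $x_i$. The norms $\|Bx_i\|_\infty$ are the successive minima of the lattice in the maximum norm, so the $x_i$ have size $O(s)$. By Minkowski's second theorem, the product of these norms is at most $|\det B|$. Hence $Y=(x_1,\dots,x_n)$ has $|\det Y|\leqslant n^{n/2}$.

The Hermite normal form gives $Y=UW$, where $U$ is unimodular and $W$ is integral and upper triangular with entries in $[0,n^{n/2}]$. We find such a $W$ by trying all candidates. The $i$-th column of $BU=BYW^{-1}$ is a combination of $Bx_1,\dots,Bx_i$ with bounded coefficients, so its length is $O(\|Bx_i\|_\infty)$. Thus $\delta((BU)^TBU)=O(1)$, and Lemma 1(b) finishes the reduction. This completes the proof of Theorem 2. □

### 2.4 Solving the Basis Reduction Problem

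We reduce an integral positive definite matrix $Q$ of order $k\leqslant n$. For BR, take $Q=B^TB$. Halving the precision recursively goes back to Knuth and Schönhage [19], and was extended to lattices of any dimension by Novocin, Stehlé and Villard [17]. We claim no novelty for the quasi-linear bit bound. The version below is short, and every call performs only $O(1)$ arithmetic operations, which we need for Theorem 1(a).

#### The Recursion

Put $\alpha=4^{n^2}$ and $K_j=15\alpha\cdot2^{2^j}$ for $j\geqslant0$. We say that $Q$ has *level $j$* if $\operatorname{diag}(Q)\preceq K_jQ$.

Let $Q$ have size $s$, and let $J$ now be minimal with $K_J\geqslant3\,Q_{11}\cdots Q_{kk}$. Since $\det Q\geqslant1$, Lemma 1(a) shows that $Q$ has level $J$. Moreover, $2^J=O(s)$ and $\operatorname{size}(Q)=O(2^J)$.

A call of the procedure receives a matrix $Q$ of level $j$. If $j=0$, then $\delta(Q)\leqslant K_0^k$, and we apply Lemma 1(b). Otherwise put $K=K_j$, and order the coordinates so that $\Delta=\operatorname{diag}(Q)$ has entries $\Delta_1\leqslant\dots\leqslant\Delta_k$. There are two cases.

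*Case 1: $\Delta_{i+1}\geqslant K\Delta_i$ for some $i$.* Write

$$Q=\begin{pmatrix}Q_a&F\\F^T&Q_b\end{pmatrix},\qquad S=Q_b-F^TQ_a^{-1}F,$$

with $Q_a$ of order $i$. Then

$$Q[(x,y)]=Q_a[x+Q_a^{-1}Fy]+S[y],\qquad\det Q=\det Q_a\det S .$$

The block $Q_a$ has level $j$. Minimizing over $x$ in $\Delta[(x,y)]\leqslant K\,Q[(x,y)]$ gives $\operatorname{diag}(Q_b)\preceq KS$. As $\operatorname{diag}(S)\preceq\operatorname{diag}(Q_b)$, the matrix $S$ has level $j$ too. It also follows that $S[y]\geqslant\Delta_{i+1}/K\geqslant\Delta_i$ for every nonzero integer vector $y$.

Recursively reduce $Q_a$ by $U_a$, and the integral matrix $(\det Q_a)\,S$ by $U_b$. Put

$$U=\begin{pmatrix}U_a&-\lfloor Q_a^{-1}FU_b\rfloor\\0&U_b\end{pmatrix},$$

where rounding is entrywise. The entries of $Q_a$ are at most $\Delta_i$ in absolute value. So each of the last $k-i$ columns $(x,y)$ of $U$ satisfies

$$Q[(x,y)]\leqslant k^2\Delta_i+S[y]\leqslant(k^2+1)\,S[y].$$

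Hence $\delta(Q[U])\leqslant\alpha^2(k^2+1)^k$, and we finish with Lemma 1(b).

*Case 2: there is no such $i$.* Then $\Delta_k\leqslant K^{k-1}\Delta_1$. Put $\lambda=2kK/\Delta_1$, so that $\lambda Q\succeq2kI$, and let

$$Q'=\lfloor\lambda Q\rfloor+kI,\qquad\Delta'=\operatorname{diag}(Q').$$

The rounding error has spectral norm at most $k$. Therefore

$$\lambda Q\preceq Q'\preceq2\lambda Q,\qquad\Delta'\preceq2KQ'. \tag{5}$$

The entries of $Q'$ are at most $4kK^k$ in absolute value, so $Q'$ has size $O(2^j)$.

Let $\mu=K_{j-1}-1$ and $Q_1=\mu Q'+\Delta'$. Since $\operatorname{diag}(Q_1)=K_{j-1}\Delta'\preceq K_{j-1}Q_1$, the matrix $Q_1$ has level $j-1$. Reduce it recursively by $U_1$, and put $Q_2=Q'[U_1]$.

By (5) we have $\mu Q'\preceq Q_1\preceq(\mu+2K)Q'$. With Lemma 1(a) this gives

$$\mu\operatorname{diag}(Q_2)\preceq\operatorname{diag}(Q_1[U_1])\preceq3\alpha\,Q_1[U_1]\preceq3\alpha(\mu+2K)\,Q_2 .$$

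Since $\mu\geqslant K_{j-1}/2$, we have

$$3\alpha(1+2K/\mu)\leqslant3\alpha\bigl(1+4\cdot2^{2^{j-1}}\bigr)\leqslant K_{j-1}.$$

So $Q_2$ has level $j-1$ as well. Reduce it recursively by $U_2$. Then $U=U_1U_2$ reduces $Q'$. By (5), $\delta(Q[U])\leqslant2^k\delta(Q'[U])\leqslant2^k\alpha$, and we finish with Lemma 1(b).

**Analysis.** Every call performs $O(1)$ arithmetic operations of its own. By Lemma 1(c), the size of its output is linear in the size of its input. The matrices $Q_1$ and $Q_2$ have size $O(2^j)$, with a constant that does not depend on $Q$. Case 1 increases sizes by a constant factor and occurs fewer than $n$ times in a row. Hence all calls of level $j$ work with numbers of size $O(2^j)$.

Case 1 preserves the sum of the orders of the matrices, and Case 2 doubles it. So the matrices that enter level $j$ have total order at most $n2^{J-j}$, and there are $O(2^{J-j})$ calls of level $j$. In total there are $O(2^J)$ calls. Each level costs $O(2^{J-j}M(2^j))=O(M(2^J))$ bit operations, which adds up to $O(M(s)\log s)$.

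#### Removing the Lowest Levels

Most calls have very small inputs, so we tabulate their answers. Tables are used similarly in Sorenson's gcd algorithms [21]. To avoid indirect addressing, we store the table in one integer by means of Gödel's $\beta$-function.

The inputs that can occur at level $j$ have entries of size $O(2^j)$. Writing entries as digits, we can encode all matrices within this size bound, and all matrices that reduce them, as integers in $[0,E_j)$. Here $E_j=2^{c2^j}$ for an integer constant $c$. Encoding and decoding take $O(1)$ operations.

Let $j_0$ be maximal with $E_{j_0}^3\leqslant2^J$, and put $E=E_{j_0}$. If there is no such $j_0$, then $J$ is bounded and no table is needed. Otherwise $2^{j_0}=\Theta(J)$.

For $0\leqslant e<E$, check with $O(1)$ operations whether $e$ encodes a positive definite matrix of level $j_0$ within the size bound. If so, run the procedure on it, and let $a_e$ be the code of the result. If not, let $a_e=0$. This takes $O(E\log E)$ operations in total.

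The numbers $q_e=1+(e+1)\,E!$ exceed $E$. They are pairwise coprime, since a common prime divisor of two of them would be at most $E$ and would thus divide $E!$. By the Chinese remainder theorem, there is an integer $0\leqslant Z<\prod_eq_e$ with $Z\bmod q_e=a_e$ for all $e$.

We construct $Z$ one congruence at a time. Each step needs one inverse modulo $q_e$, which the Euclidean algorithm finds with $O(E\log E)$ operations. So both the number of operations and the sizes of the numbers are

$$O(E^2\log E)=O(J\,2^{2J/3})=O(2^J/J).$$

A call of level $j_0$ is now answered by computing $Z\bmod q_e$, which takes $O(1)$ operations. Only $O(2^{J-j_0})=O(2^J/J)$ calls remain. We have proved the following.

**Theorem 4.** *In fixed dimension, an instance of BR of size $s$ can be solved deterministically with $O(M(s)\log s)$ bit operations. It can also be solved deterministically with $O(s/\log s)$ arithmetic operations on numbers of size $O(s)$.*

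Theorems 2 and 4 together prove Theorem 1(a) and (b). □

### 2.5 Constraints of Unequal Length

For Theorem 1(c), we cannot afford a multiplication of long numbers for every short constraint. Our tool is the following result of Frank and Tardos [9]. We recall its proof in order to bound the running time.

**Lemma 7.** *Let $p$ be fixed, let $u\in\mathbb Z^p$ have size at most $\ell$, and let $1\leqslant\sigma\leqslant\ell$ be an integer. With $O(M(\ell)\log\ell)$ bit operations one can compute $\bar u\in\mathbb Z^p$ of size $O(\sigma)$ such that $a^T\bar u$ and $a^Tu$ have the same sign for all $a\in\mathbb Z^p$ with $\|a\|_1\leqslant2^\sigma$. The constant in the size bound depends only on $p$.*

*Proof.* If $u=0$, take $\bar u=0$. Otherwise put $u'=u/\|u\|_\infty$, $\xi=2^{-\sigma-1}$ and $\rho=(\xi/2^{p+1})^{p+1}$. The vectors $(qu'-z,\ q\rho)$, with $q\in\mathbb Z$ and $z\in\mathbb Z^p$, form a lattice of determinant $\rho$. A reduced basis of it contains a vector of length at most $\xi$.

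So Theorem 4 yields $q$ and $z$ such that $r=qu'-z$ satisfies $\|r\|_\infty\leqslant\xi$. Here $q\neq0$, and we may assume $0<q\leqslant\xi/\rho$. Thus $z$ has size $O(\sigma)$. The vector $r$ vanishes wherever $u'$ is integral, so its support is smaller than that of $u$.

For $\|a\|_1\leqslant2^\sigma$ we have $|a^Tr|\leqslant1/2$. Hence $a^Tu$ has the sign of $a^Tz$ if this is nonzero, and the sign of $a^Tr$ otherwise. Apply the construction recursively to the integer vector $\|u\|_\infty\,r$, with result $\bar r$, and take $\bar u=2^{\sigma+1}(\|\bar r\|_\infty+1)\,z+\bar r$. The recursion has depth at most $p$. □

**Lemma 8.** *An instance of CP of total size $L$ can be solved deterministically with $O(M(L)\log L)$ bit operations.*

*Proof.* We run the algorithm of Lemma 2, and change only how its tests are evaluated.

*Sketches.* The *norm* of a polynomial is the sum of the absolute values of its coefficients. Choose $D\geqslant1$ such that all polynomials in the tests have total degree at most $D$ and norm at most $2^D$. Put $\kappa=Dg(N+1)$.

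For a tuple $z$ of boundedly many integers, let $\operatorname{mon}(z)$ be the vector of all monomials in $z$ of degree at most $D$ in each variable. We identify an integer polynomial $q$ obeying these degree bounds with its coefficient vector, so that $q(z)=q^T\operatorname{mon}(z)$. A *$\sigma$-sketch* of $z$ is an integer vector $u$ of size $O(\sigma)$ such that $q^Tu$ has the sign of $q(z)$ for all such $q$ of norm at most $2^\sigma$.

We use two operations on sketches. Each ends with an application of Lemma 7, so the constant in the size bound does not accumulate.

- **(S-1)** From a $\sigma$-sketch of $z$, we obtain a $\sigma'$-sketch of any subtuple, for any $\sigma'\leqslant\sigma$. Delete the entries that belong to the omitted variables, and apply Lemma 7. This costs $O(M(\sigma)\log\sigma)$.
- **(S-2)** Let $u$ be a $2\kappa\ell$-sketch of $z$. Let $z'$ list the coefficients of at most $g$ inequalities, each of size at most $\ell$. We obtain a $\kappa\ell$-sketch of $(z,z')$ by applying Lemma 7 to $u\otimes\operatorname{mon}(z')$. This is correct because substituting $z'$ into a polynomial multiplies its norm by at most $2^{\kappa\ell}$. It costs $O(M(\ell)\log(2\ell))$.

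*The invariant.* Sort $H$ by decreasing size, which takes $O(L\log L)$ bit operations by merging. The *head* of a call with list $h_1,\dots,h_m$ is the tuple of coefficients of $X$ and of the $h_r$ with $r\leqslant g$. Each call has a *budget* $\ell$, a power of two, such that

$$\operatorname{size}(h_r)\leqslant\ell/r\qquad\text{for all }r>g. \tag{6}$$

The call receives the $h_r$ with $r>g$ explicitly. It receives its head only through a $2\kappa\ell$-sketch, and it returns $G$ as a set of positions in its list.

The initial budget $\ell_0$ is the least power of two with $\ell_0\geqslant L$. Then (6) holds because the list is sorted. The initial sketch comes from Lemma 7, applied to the monomial vector of the head.

If $m\leqslant g$, all tests concern the head and are decided by its sketch. So assume $m>g$. Then (6) gives $\ell\geqslant m>2\nu$.

*Recursive calls.* Suppose that a member of $H'$ has position $r'>g$ in $H'$ and position $r$ in the current list. By (2),

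$$r'\leqslant\lceil r/g\rceil\,g/(4\nu).$$

This forces $r>g$ and $r'\leqslant r/(2\nu)$. So (6) holds for $H'$ with the budget $\ell/(2\nu)$.

The head of $H'$ consists of part of the current head and at most $g$ further inequalities, each of size at most $\ell$. Its sketch is therefore obtained by (S-2) followed by (S-1).

*Nets.* The tests for the first group are decided by the sketch. The other groups are treated directly. By (6), they cost $O(\sum_{r\leqslant m}M(\ell)/r)=O(M(\ell)\log L)$ in total.

*Violation tests.* Let a recursive call return $G$. By (S-2), we obtain a $\kappa\ell$-sketch of the head together with $G$. It decides whether $p(G)=\infty$, and which of $h_1,\dots,h_g$ are violated. Repeated use of (S-1) then gives a $(\kappa\ell/2^j)$-sketch of the same tuple for every $j$ with $2^j\leqslant m$. The costs decrease geometrically and sum to $O(M(\ell)\log L)$.

Consider $h_r$ with $r>g$ and $2^j\leqslant r<2^{j+1}$. Its size is at most $\ell/2^j$. Substituting its coefficients into a test polynomial leaves a polynomial in the coefficients of $X$ and $G$ whose norm is at most

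$$2^{D+D\ell/2^j}\leqslant2^{\kappa\ell/2^j}.$$

The $(\kappa\ell/2^j)$-sketch gives its sign with $O(M(\ell/2^j))$ bit operations. Each value of $j$ thus contributes $O(M(\ell))$, and all violation tests of a round cost $O(M(\ell)\log L)$.

*Total cost.* By (6), scanning and copying the lists takes $O(\ell\log L)$ bit operations. A call therefore costs $O(M(\ell)\log L)$, not counting its recursive calls. At depth $i$ there are at most $\nu^i$ calls, each with budget $\ell_0/(2\nu)^i$. Together they cost $O(2^{-i}M(\ell_0)\log L)$. Summing over $i$ proves the lemma. □

**Analysis.** It remains to ensure that the integer programming algorithm does not lengthen short constraints. A subproblem in Section 2.2 arises from the input by a substitution $x=\bar x+Wy$ and by adding $O(1)$ box constraints. All these data have size $O(L)$. We do not carry out the substitution in the input constraints.

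Instead, in every instance of CP, each vector $y$ of variables receives a companion vector $x$. The equation $x=\bar x+Wy$ and the box constraints become part of $X$, and the input constraints are imposed on $x$. This describes the same feasible values of $y$, because relaxing the right-hand sides by $1/2$ commutes with the substitution. A valid bound $\Gamma$ for the subproblem is computed from the bound for the input and from the $O(1)$ additional numbers. Subproblems are bounded, so the test for unboundedness is needed only once. In dimension zero, checking the point $\bar x$ is an instance of CP with $X=\{\bar x\}$.

Every instance of CP now has total size $O(L)$. Apart from one initial scan and from writing down these instances, the algorithm does not touch the input constraints. It solves $O(1)$ instances of CP and of BR, and performs $O(\log L)$ further operations on numbers of size $O(L)$. By Lemma 8 and Theorem 4, it uses $O(M(L)\log L)$ bit operations. This proves Theorem 1(c). □
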